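\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bV}{\mathbf{V}}

\title{Distribution of the Compression Ratio of a Variable-to-Variable Code:\\
A Sharp $n^{-3/4}$ Barrier for Continuous Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R_n$ be the compression ratio of a fixed variable-to-variable (V2V) length
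code after $n$ phrases of a discrete memoryless source. Merhav recently used its
exact moments to build an Edgeworth approximation to its cumulative distribution
function (CDF). We determine how far this approximation can be improved. For
every finite code and every such source, no sequence of continuous functions
approximates the CDF with uniform error $o(n^{-3/4})$.

We obtain sharp results when the differences of the pairs $(L,\ell)$ of phrase
length and codeword length generate $\Z^2$. Any code whose pairs are not
collinear reduces to this case along an arithmetic progression of $n$. Let $\rho$
be the rate and $\Delta_n$ the uniform error of the Edgeworth approximation.
Unless $\rho$ is a Liouville number, $\Delta_n$ is asymptotic to half the largest
atom of $R_n$, so no continuous approximation gains even a constant factor. If
$\rho$ is rational, $\Delta_n$ has order $n^{-1/2}$. If $\rho$ is irrational,
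\[
\limsup_{n\to\infty}n^{3/4}\Delta_n=(128\pi^2e)^{-1/4}\sqrt{\cL(\rho)/(\sigma\bar L)},
\]
where $\cL(\rho)\in[\sqrt5,\infty]$ is the Lagrange constant of $\rho$,
$\bar L=\E\{L\}$ and $\sigma^2=\Var\{\ell-\rho L\}$. An explicit discontinuous
correction lowers the error to $O(1/n)$ for every $\rho$. The sharp results
extend to Markov sources under an aperiodicity condition.
\end{abstract}

\section{Introduction}

\subsection{Objectives and motivation}

A V2V length code turns its first $n$ phrases, which contain $\Sigma_n$ source
symbols, into $\Lambda_n$ bits. Merhav \cite{merhav} found exact formulas for the
moments of $R_n=\Lambda_n/\Sigma_n$ and inserted the first three in a one-term
Edgeworth formula. His simulations show a clear gain over the normal
approximation. They also show an oscillating residual error, which he attributes
to the discreteness of $R_n$. No bound on this error is given.

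Since all moments are available, one might hope to reduce the error by using more
of them. For smooth data the one-term formula has error $O(1/n)$, and each further
term gains a factor $n^{-1/2}$. We show that for the compression ratio this
process stops at $n^{-3/4}$ at best.

The reason is arithmetic. A reduced fraction $a/q$ within $O(n^{-1/2})$ of the
rate $\rho$ carries probability of order $1/(q\sqrt n)$, provided $q$ is much
smaller than $\sqrt n$. A typical interval of length $n^{-1/2}$ contains a
fraction whose denominator has order $n^{1/4}$. The CDF then has a jump of order
$n^{-3/4}$. The main work is to prove that the single largest jump accounts for
the whole error, although the CDF has many other jumps nearby.

Our results are as follows. In the first four, the pairs $(L,\ell)$ are not
collinear, and $n$ runs through the multiples of an integer $D$ determined by the
code. For the code simulated in \cite{merhav}, $D=1$.
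\begin{enumerate}
\item Adding an explicit sawtooth sum to the Edgeworth formula gives uniform error
$O(1/n)$ (Theorem~\ref{thm:saw}).
\item If $\rho$ is not a Liouville number, the formula of \cite{merhav} is
asymptotically the best continuous approximation, including the constant
(Theorems~\ref{thm:opt} and~\ref{thm:main}).
\item Its error has order $n^{-1/2}$ when $\rho$ is rational. When $\rho$ is
irrational, the upper limit of $n^{3/4}$ times the error is an explicit multiple
of $\sqrt{\cL(\rho)}$. Hurwitz's theorem then gives a lower bound whose constant
is attained (Theorem~\ref{thm:main}).
\item For irrational $\rho$, the barrier also holds for Edgeworth series evaluated
at one fixed nonzero standardized point, and for approximations with a bounded
number of jumps (Section~\ref{sec:further}).
\item For collinear pairs, and so for variable-to-fixed (V2F) and
fixed-to-variable (F2V) length codes, the barrier is $n^{-1/2}$
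(Section~\ref{sec:comparison}).
\end{enumerate}
Section~\ref{sec:markov} treats Markov sources. Throughout, the code and the
source are fixed as $n\to\infty$.

\subsection{Related work}

We know of no earlier determination of the rate of Edgeworth approximation for a
ratio of two lattice sums. Apart from \cite{merhav}, the closest work is the
following.

\paragraph{Functions of sample means.}
Bhattacharya and Ghosh \cite{bg} justify Edgeworth expansions for smooth functions
of sample means under Cram\'er's condition. Babu and Singh \cite{babu}, whose
results apply to ratio estimators, allow a mixture of lattice and nonlattice
coordinates; see \cite{wei} for a recent result of this kind. Here both
coordinates are integers.

\paragraph{Linear statistics of lattice vectors.}
Esseen \cite{esseen} found the sawtooth term for a lattice sum. For linear
combinations of lattice sums, the error depends on the Diophantine properties of
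the coefficients \cite{decrouez,bobkov,df}. Bobkov \cite{bobkov} considers
summands $X'+\alpha X''$, with $X',X''$ independent signs. He obtains the error
$O(n^{-1/2-1/(2(\nu-1))+\epsilon})$ when $\alpha$ has irrationality exponent
$\nu$, and $O(\sqrt{\ln n}/n)$ when $\alpha$ is badly approximable. The
linearization $\Lambda_n-\rho\Sigma_n$ is a statistic of this type, but it
predicts the wrong rate for $R_n$. Its level lines are parallel, whereas those of
$R_n$ rotate through rational slopes. This turns $\nu-1$ into $\nu$, and the
typical exponent $1$ into $3/4$.

\paragraph{Nonlinear statistics of discrete data.}
G\"otze and van Zwet \cite{gvz} found a sawtooth term of order $1/n$ for a
self-normalized sum of discrete variables. The spikes that ratios of counts show
at simple fractions were observed in \cite{johnston}, and were compared with
Thomae's function in \cite{trifonov}.

\paragraph{Methods.}
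Combining a local expansion with Euler--Maclaurin summation is classical
\cite[Secs.~22--23]{br}. So is the study of sawtooth sums through rational
approximation of the slope \cite{ostrowski}. For Markov sources we use Nagaev's
perturbation method \cite{nagaev} and the phrase-boundary chain of \cite{merhav}.

\section{System model and background}
\label{sec:background}

\subsection{Source model and notation}

The source is a discrete memoryless source (DMS) $P$ on $\alpha$ letters, each of
positive probability. A code consists of a finite complete parsing tree and a
uniquely decodable binary code for its leaves. A leaf $y$ has depth $L(y)$ and
codeword length $\ell(y)$, and we put $W(y)=(L(y),\ell(y))$. The phrases
$Y_1,Y_2,\dots$ are i.i.d., and
\[
(\Sigma_n,\Lambda_n)=\sum_{i=1}^nW(Y_i),\qquad R_n=\frac{\Lambda_n}{\Sigma_n},
\qquad F_n(x)=\Pr\{R_n\le x\}.
\]
Let $\bar W=(\bar L,\bar\ell)$ and $\bV$ be the mean and the covariance matrix of
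$W=W(Y_1)$, and let $\rho=\bar\ell/\bar L$. Define
\[
\sigma_x^2=V_{22}-2xV_{12}+x^2V_{11},\qquad \sigma=\sigma_\rho,\qquad
T_n=\frac{\bar L\sqrt n}{\sigma},\qquad z_n(x)=T_n(x-\rho).
\]
Thus $\sigma_x^2=\Var\{\ell-xL\}$.

Write $\Phi$ and $\varphi$ for the standard normal CDF and density, and $\gamma_1$
for the skewness of $R_n$. The approximation of \cite{merhav} is
\begin{equation}
\label{eq:G}
G_n(x)=\Phi(\tilde z)-\frac{\gamma_1}{6}(\tilde z^2-1)\varphi(\tilde z),
\qquad \tilde z=\frac{x-\E\{R_n\}}{\sqrt{\Var\{R_n\}}}.
\end{equation}
We study its error and the largest atom,
\[
\Delta_n=\sup_x|F_n(x)-G_n(x)|,\qquad A_n=\max_x\Pr\{R_n=x\}.
\]
Comparing the two sides of the largest jump gives
\begin{equation}
\label{eq:half}
\sup_x|F_n(x)-G(x)|\ge A_n/2\qquad\text{for every continuous }G.
\end{equation}
The letter $c$ denotes a positive constant that may change from line to line.
Constants may depend on the code and the source, but not on $n$, $x$ or the
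fractions under consideration.

\subsection{The lattice of a code}
\label{sec:lattice}

Call the code \emph{nondegenerate} if the points $W(y)$ are not collinear. Then
$\bV$ is positive definite, and the differences $W(y)-W(y')$ generate a subgroup
$\Gamma$ of finite index $D$ in $\Z^2$. It has a basis $(d_1,d_0),(0,d_2)$ with
$d_1d_2=D$ and $0\le d_0<d_2$. The linear map
\[
(L,\ell)\mapsto\Bigl(\frac{L}{d_1},\ \frac{\ell-d_0L/d_1}{d_2}\Bigr)
\]
sends $\Gamma$ onto $\Z^2$. It replaces $R_n$ by $(d_1R_n-d_0)/d_2$, so it leaves
$\Delta_n$ and $A_n$ unchanged. It replaces $\rho$ by $(d_1\rho-d_0)/d_2$ and
$\sigma\bar L$ by $\sigma\bar L/D$.

\paragraph{Convention.}
In the rest of this section and in Section~\ref{sec:results}, the code is
nondegenerate, all symbols refer to the transformed pair, and $n$ runs through the
multiples of $D$. Since $D\Z^2\subset\Gamma$, we then have
$(\Sigma_n,\Lambda_n)\in\Z^2$. When $D=1$ the map is the identity and $n$ is
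unrestricted.

\subsection{Rational approximation}

We use the following standard facts \cite{cassels}. By Dirichlet's theorem, for
real $x$ and $K\ge1$ there is a reduced fraction $a/q$ with $1\le q\le K$ and
$|qx-a|\le1/K$. The \emph{Lagrange constant} of an irrational number $\rho$ is
\[
\cL(\rho)=\limsup_{q\to\infty}\frac{1}{q\min_{a\in\Z}|q\rho-a|}.
\]
By Hurwitz's theorem $\cL(\rho)\ge\sqrt5$, with equality exactly when the
continued fraction of $\rho$ ends in $1,1,1,\dots$. If $\cL(\rho)<\infty$, then
$\rho$ is called \emph{badly approximable}.

The \emph{irrationality exponent} $\nu$ is the supremum of those $s$ for which
$|\rho-a/q|\le q^{-s}$ has infinitely many rational solutions. Always $\nu\ge2$,
with equality for almost every $\rho$. \emph{Liouville numbers} are the
irrationals with $\nu=\infty$.

The convergents of an irrational $\rho$ lie alternately above and below it and
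satisfy $|\rho-a/q|<q^{-2}$. Consecutive convergents satisfy $|aq'-a'q|=1$.

\subsection{A local expansion}

Let $f_n$ be the normal density on $\R^2$ with mean $n\bar W$ and covariance
$n\bV$. Part (a) of the next lemma is classical for a DMS \cite[Sec.~22]{br}.
Appendix~A gives a proof of the whole lemma that also covers Markov sources.

\begin{lemma}
\label{lem:local}
There are a polynomial $h$ and constants $b,b'$ such that, with
\[
p_n(w)=f_n(w)\Bigl[1+\frac{1}{\sqrt n}\,h\Bigl(\frac{w-n\bar W}{\sqrt n}\Bigr)\Bigr],
\]
the following hold.
\begin{enumerate}
\item[(a)] $\sum_{w\in\Z^2}|\Pr\{(\Sigma_n,\Lambda_n)=w\}-p_n(w)|=O(1/n)$.
\item[(b)] $\iint_{\lambda\le xy}p_n(y,\lambda)\,\dif\lambda\,\dif y=G_n(x)+O(1/n)$,
uniformly in $x$.
\item[(c)] $\E\{z_n(R_n)\}=-b/\sqrt n+O(1/n)$, $\Var\{z_n(R_n)\}=1+O(1/n)$, and
$\gamma_1=b'/\sqrt n+O(1/n)$.
\end{enumerate}
\end{lemma}

We need the restriction of $f_n$ to the line $\lambda=xy$. The map
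$(y,\lambda)\mapsto(y,\lambda-xy)$ has Jacobian one, so
\[
f_n(y,xy)=w_n(x)g(y).
\]
Here $w_n(x)$ is the density of $\lambda-xy$ at zero under $f_n$, and $g=g_{n,x}$
is the conditional density of $y$ given $\lambda-xy=0$. For $|x-\rho|\le1$ and
$z=z_n(x)$,
\begin{equation}
\label{eq:w}
w_n(x)=\frac{\varphi(z\sigma/\sigma_x)}{\sigma_x\sqrt n}
=\frac{\varphi(z)}{\sigma\sqrt n}+O(1/n),
\end{equation}
because $\sigma_x\asymp1$ and $\sigma_x-\sigma=O(|z|/\sqrt n)$. In the same range,
$g$ is normal with mean and standard deviation
\begin{equation}
\label{eq:N}
m_0=n\bar L\Bigl[1+(x-\rho)\frac{V_{12}-xV_{11}}{\sigma_x^2}\Bigr],\qquad
N=\frac{\sqrt{n\det\bV}}{\sigma_x}\asymp\sqrt n.
\end{equation}
Finally, every normal density $g$ satisfies
\begin{equation}
\label{eq:cake}
\Bigl|\sum_{k\in\Z}g(y+ks)-\frac1s\Bigr|\le\max g\qquad(y\in\R,\ s>0).
\end{equation}
Indeed, each set $\{g>v\}$ is an interval. The number of points $y+ks$ in it
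differs by at most one from its length divided by $s$, and we integrate over
$0<v<\max g$.

\subsection{Notation summary}

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & First defined\\
\midrule
$F_n,\ G_n$ & CDF of $R_n$, Edgeworth approximation & \S2.1\\
$\Delta_n,\ A_n$ & uniform error of $G_n$, largest atom of $R_n$ & \S2.1\\
$\sigma^2,\ T_n,\ z_n(x)$ & $\Var\{\ell-\rho L\}$, $\bar L\sqrt n/\sigma$, $T_n(x-\rho)$ & \S2.1\\
$D$ & index of the lattice of the code & \S2.2\\
$\cL(\rho),\ \nu$ & Lagrange constant, irrationality exponent & \S2.3\\
$f_n,\ g,\ N$ & normal density, its conditional on a line, the width of $g$ & \S2.4\\
$\psi$ & sawtooth function & \S3.1\\
$\cM(T)$ & largest weight of a fraction at scale $1/T$ & \S3.2\\
\bottomrule
\end{tabular}
\end{center}

\section{The CDF of the compression ratio for memoryless sources}
\label{sec:results}

We first identify the term that $G_n$ omits and show that, at each point, a single
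fraction controls it. We then compare this term with the largest atom, and
evaluate the largest atom. The convention of Section~\ref{sec:lattice} applies to
every statement in this section.

\subsection{The sawtooth correction}

Let $\psi(u)=u-\lfloor u\rfloor-\frac12$.

\begin{theorem}
\label{thm:saw}
For a nondegenerate code, uniformly in $x\in\R$,
\begin{equation}
\label{eq:saw}
F_n(x)=G_n(x)-\sum_{m\in\Z}f_n(m,xm)\,\psi(xm)+O(1/n).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $|x-\rho|>1$. By Lemma~\ref{lem:local}(c) and Chebyshev's
inequality, $F_n(x)$ and $G_n(x)$ are both within $O(1/n)$ of $\mathbf 1[x>\rho]$.
The line $\lambda=xy$ is at distance at least $cn$ from $n\bar W$, so the sum is
exponentially small.

Now let $|x-\rho|\le1$. Since $\Sigma_n>0$, Lemma~\ref{lem:local}(a) gives
\[
F_n(x)=\sum_{m\in\Z}\ \sum_{j\le xm}p_n(m,j)+O(1/n).
\]
For a Schwartz function $f$, the Euler--Maclaurin formula reads
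\begin{equation}
\label{eq:EM}
\sum_{j\le u}f(j)=\int_{-\infty}^uf-\psi(u)f(u)+O\Bigl(\int_\R|f''|\Bigr),
\end{equation}
with an absolute constant. All second partial derivatives of $p_n$ are
$O(n^{-2}e^{-c|w-n\bar W|^2/n})$. Apply \eqref{eq:EM} to the inner sum. The error
is $O(n^{-3/2}e^{-c(m-n\bar L)^2/n})$, and its sum over $m$ is $O(1/n)$. Hence
\[
F_n(x)=\sum_m\Theta(m)-\sum_mp_n(m,xm)\psi(xm)+O(1/n),\qquad
\Theta(y)=\int_{-\infty}^0p_n(y,xy+v)\,\dif v.
\]
As $x$ is bounded, the same derivative bound gives $\int|\Theta''|=O(1/n)$. By
\eqref{eq:EM} with $u\to\infty$ and Lemma~\ref{lem:local}(b),
$\sum_m\Theta(m)=G_n(x)+O(1/n)$. Lastly,
$p_n-f_n=O(n^{-3/2}e^{-c|w-n\bar W|^2/n})$, so
\begin{equation}
\label{eq:pf}
\sum_m|p_n(m,xm)-f_n(m,xm)|=O(1/n).
\end{equation}
This proves \eqref{eq:saw}.
\end{proof}

The sum in \eqref{eq:saw} has about $\sqrt n$ significant terms, each of size
about $1/n$. The next lemma, proved in Appendix~B, describes the cancellation
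among them.

\begin{lemma}[Sawtooth sums]
\label{lem:one}
Let $g$ be any normal density, with standard deviation $N\ge1$. Let $a/q$ be
reduced, with $1\le q\le N$. For real $x$ and $\delta=qx-a$,
\[
\sum_{m\in\Z}g(m)\psi(xm)=\frac1q\int g(y)\psi(\delta y)\,\dif y
+O\Bigl(\frac1N+|\delta|+e^{-2\pi^2N^2/q^2}\Bigr),
\]
with an absolute constant.
\end{lemma}

For $|x-\rho|\le1$ and $N$ as in \eqref{eq:N}, call a reduced fraction $a/q$
\emph{admissible} if
\[
q\le\frac{N}{\sqrt{\ln n}},\qquad |qx-a|\le\frac{\sqrt{\ln n}}{N}.
\]
For large $n$, Dirichlet's theorem gives an admissible fraction for every such
$x$. Theorem~\ref{thm:saw}, Lemma~\ref{lem:one} and \eqref{eq:w} yield the
following.

\begin{corollary}
\label{cor:one}
Let $|x-\rho|\le1$, let $a/q$ be admissible, and let $\Xi$ have density
$g_{n,x}$. Then
\begin{equation}
\label{eq:one}
F_n(x)-G_n(x)=-\frac{\varphi(z_n(x))}{q\sigma\sqrt n}\,
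\E\{\psi((qx-a)\Xi)\}+O\Bigl(\frac{\sqrt{\ln n}}{n}\Bigr).
\end{equation}
\end{corollary}

Since $\Xi$ has mean of order $n$ and spread of order $\sqrt n$, each fraction
creates a damped oscillation around itself. The period has order $1/(qn)$, and
the oscillation extends over a distance of order $1/(q\sqrt n)$.

\subsection{Optimality of the Edgeworth approximation}

Define
\[
\cM(T)=\max_{a\in\Z,\ q\ge1}\ \frac1q\,\varphi\Bigl(T\Bigl(\frac aq-\rho\Bigr)\Bigr).
\]
The maximum is attained at a reduced fraction.

\begin{theorem}
\label{thm:opt}
For a nondegenerate code, uniformly over reduced fractions,
\begin{equation}
\label{eq:atom}
\Pr\Bigl\{R_n=\frac aq\Bigr\}=\frac{\varphi(z_n(a/q))}{q\sigma\sqrt n}+O(1/n),
\qquad\text{and so}\qquad A_n=\frac{\cM(T_n)}{\sigma\sqrt n}+O(1/n).
\end{equation}
If $\rho$ is not a Liouville number, then
\begin{equation}
\label{eq:opt}
\Delta_n=\frac{A_n}{2}+O\Bigl(\frac{\sqrt{\ln n}}{n}\Bigr).
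\end{equation}
For every irrational $\rho$, $\Delta_n=o(n^{-1/2})$.
\end{theorem}

\begin{proof}
The event $R_n=a/q$ means that $(\Sigma_n,\Lambda_n)$ is an integer multiple of
$(q,a)$. If $|a/q-\rho|\le1$, then by Lemma~\ref{lem:local}(a) and \eqref{eq:pf}
its probability is $w_n(a/q)\sum_kg(kq)+O(1/n)$. Now \eqref{eq:w} and
\eqref{eq:cake} give \eqref{eq:atom}. If $|a/q-\rho|>1$, both the probability and
the main term are $O(1/n)$.

The lower bound in \eqref{eq:opt} is \eqref{eq:half}. For the upper bound we show
that, as $x$ leaves $a/q$, the damping in \eqref{eq:one} outweighs any increase in
$\varphi(z_n(x))$. We claim that a normal variable $\xi$ with any mean and with
standard deviation $t\ge0$ satisfies
\begin{equation}
\label{eq:damp}
|\E\{\psi(\xi)\}|\le\tfrac12e^{-t}.
\end{equation}
This is clear for $t=0$. For $0<t\le1$, \eqref{eq:cake} shows that the fractional
part of $\xi$ has density at most $B=1+1/(t\sqrt{2\pi})$. Its mean therefore lies
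between $1/(2B)$ and $1-1/(2B)$. Hence
\[
|\E\{\psi(\xi)\}|\le\frac{1}{2(1+t\sqrt{2\pi})}\le\frac12e^{-t},
\]
since $e^t\le1+2t$ on $[0,1]$. For $t\ge1$, the Fourier series of $\psi$ gives the
bound $\sum_{k\ge1}e^{-2\pi^2k^2t^2}/(\pi k)\le\frac12e^{-t}$. This proves
\eqref{eq:damp}.

Fix $x$ and put $z=z_n(x)$. If $z^2>\ln n$, the sum in \eqref{eq:saw} is $O(1/n)$,
and so is $F_n(x)-G_n(x)$. Otherwise choose an admissible $a/q$, and put
$z'=z_n(a/q)$ and $t=N|qx-a|\le\sqrt{\ln n}$. By \eqref{eq:one} and
\eqref{eq:damp},
\begin{equation}
\label{eq:upper}
|F_n(x)-G_n(x)|\le\frac{\varphi(z)e^{-t}}{2q\sigma\sqrt n}
+O\Bigl(\frac{\sqrt{\ln n}}n\Bigr).
\end{equation}
We have $|z'-z|=T_nt/(Nq)=O(t/q)$. Thus $z'=O(\sqrt{\ln n})$, and for some
constant $K$,
\begin{equation}
\label{eq:close}
\Bigl|\frac aq-\rho\Bigr|=O\Bigl(\sqrt{\frac{\ln n}{n}}\Bigr),\qquad
\frac{|z'^2-z^2|}{2}\le\frac{K\sqrt{\ln n}}{q}\,t.
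\end{equation}

If $q\ge K\sqrt{\ln n}$, the second bound gives $\varphi(z)e^{-t}\le\varphi(z')$.
Suppose instead that $q<K\sqrt{\ln n}$. As $\rho$ is not a Liouville number, there
is a finite $s$ with $|\rho-a/q|\ge cq^{-s}$ for all $a/q\ne\rho$. For large $n$,
the first bound in \eqref{eq:close} then forces $a/q=\rho$. So $z'=0$, and again
$\varphi(z)e^{-t}\le\varphi(z')$. In both cases the main term of \eqref{eq:upper}
is at most $\cM(T_n)/(2\sigma\sqrt n)$, which proves \eqref{eq:opt}.

For any irrational $\rho$, the first bound in \eqref{eq:close} forces
$q\to\infty$, uniformly in $x$. The last assertion follows from \eqref{eq:upper}.
\end{proof}

\subsection{The exact order of the error}

\begin{theorem}[The $n^{-3/4}$ barrier]
\label{thm:main}
Consider a nondegenerate code.
\begin{enumerate}
\item[(a)] If $\rho=a_0/q_0$ in lowest terms, then
$\Delta_n\sim A_n/2\sim1/(2q_0\sigma\sqrt{2\pi n})$.
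\item[(b)] If $\rho$ is irrational, then
\begin{equation}
\label{eq:main}
\limsup_{n\to\infty}n^{3/4}\Delta_n=\limsup_{n\to\infty}n^{3/4}\frac{A_n}{2}
=\frac{1}{(128\pi^2e)^{1/4}}\sqrt{\frac{\cL(\rho)}{\sigma\bar L}}.
\end{equation}
If $\rho$ is badly approximable, then $\Delta_n\asymp n^{-3/4}$.
\item[(c)] If $\rho$ is irrational with exponent $\nu<\infty$, then
$\Delta_n\sim A_n/2$ and
\[
\liminf_{n\to\infty}\frac{\ln(1/\Delta_n)}{\ln n}=\frac12+\frac1{2\nu},\qquad
\limsup_{n\to\infty}\frac{\ln(1/\Delta_n)}{\ln n}=1-\frac1{2\nu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $z=T(a/q-\rho)$.

(a) If $a/q\ne\rho$, then $1/q\le q_0|a/q-\rho|=q_0|z|/T$, so
$\varphi(z)/q=O(1/T)$. Thus $\cM(T)=\varphi(0)/q_0$ for large $T$, and
Theorem~\ref{thm:opt} applies.

(b) We have
\[
\sqrt T\,\frac{\varphi(z)}{q}=\frac{\sqrt{|z|}\,\varphi(z)}{\sqrt{q|q\rho-a|}},
\qquad \max_z\sqrt{|z|}\,\varphi(z)=(8\pi^2e)^{-1/4},
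\]
with the maximum at $z^2=1/2$. If $\cL'>\cL(\rho)$, only finitely many pairs
$(a,q)$ have $q|q\rho-a|<1/\cL'$, and for each of them $\sqrt T\varphi(z)\to0$.
This gives the upper bound in
\[
\limsup_{n\to\infty}\sqrt{T_n}\,\cM(T_n)=(8\pi^2e)^{-1/4}\sqrt{\cL(\rho)}.
\]
For the lower bound, take fractions with $q\to\infty$ and
$q|q\rho-a|\to1/\cL(\rho)$. Since $T_{n+D}/T_n\to1$, we can choose $n$ for each of
them so that $T_n|a/q-\rho|\to1/\sqrt2$.

By \eqref{eq:atom}, $n^{3/4}A_n=\sqrt{T_n}\,\cM(T_n)/\sqrt{\sigma\bar L}+o(1)$.
This proves the second equality in \eqref{eq:main}. The first follows from
\eqref{eq:opt} if $\cL(\rho)<\infty$, and from \eqref{eq:half} otherwise. The last
assertion of (b) is proved together with (c).

(c) Let $q_*(\epsilon)$ be the least denominator of a fraction within $\epsilon$
of $\rho$. For large $T$,
\begin{equation}
\label{eq:sandwich}
\frac{\varphi(1)}{q_*(1/T)}\le\cM(T)\le
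\max\Bigl\{\frac{1}{q_*(\sqrt{2\ln T}/T)},\ \frac1T\Bigr\}.
\end{equation}
Let $s>\nu$, so that $|\rho-a/q|\ge cq^{-s}$ for all fractions. This gives
$q_*(\epsilon)\ge c\epsilon^{-1/s}$. It also shows that a fraction with $q\le K$
and $|q\rho-a|\le1/K$ has $q\ge cK^{1/(s-1)}$, and so lies within
$O(K^{-s/(s-1)})$ of $\rho$. By Dirichlet's theorem,
\begin{equation}
\label{eq:qstar}
c\epsilon^{-1/s}\le q_*(\epsilon)=O(\epsilon^{-1+1/s}).
\end{equation}
For badly approximable $\rho$ we may take $s=2$. Then $\cM(T)\ge c/\sqrt T$, which
completes (b).

Next let $1<r<\nu$. Infinitely many fractions have $\eta=|\rho-a/q|\le q^{-r}$,
and for these $q_*(\eta)\le\eta^{-1/r}$. A fraction $a'/q'$ within $\eta/2$ of
$\rho$ differs from $a/q$, so $1/(qq')\le3\eta/2$. Hence
$q_*(\eta/2)\ge\frac23\eta^{-1+1/r}$.

Let $r$ and $s$ tend to $\nu$. The lower and upper limits of
$\ln q_*(\epsilon)/\ln(1/\epsilon)$ are then seen to be $1/\nu$ and $1-1/\nu$. By
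\eqref{eq:sandwich}, the same holds for $\ln(1/\cM(T))/\ln T$. These limits are
unchanged along $T_n$, since $\cM$ is monotone and $T_{n+D}/T_n\to1$. Finally,
\eqref{eq:sandwich} and \eqref{eq:qstar} give
$\cM(T_n)/\sqrt n\ge cn^{-1+1/(2s)}$. This dominates both remainders in
Theorem~\ref{thm:opt}, and (c) follows.
\end{proof}

By \eqref{eq:half}, parts (a) and (b), and Hurwitz's theorem, any continuous
functions $H_n$ satisfy
\begin{equation}
\label{eq:hurwitz}
\limsup_{n\to\infty}n^{3/4}\sup_x|F_n(x)-H_n(x)|\ \ge\
\Bigl(\frac{5}{128\pi^2e}\Bigr)^{1/4}\frac{1}{\sqrt{\sigma\bar L}}
\approx\frac{0.1953}{\sqrt{\sigma\bar L}}.
\end{equation}
The next corollary shows that the exponent is typical and that the constant cannot
be raised.

\begin{corollary}
Fix a nondegenerate code whose rate is not a constant function of $P$. For
Lebesgue-almost every $P$, $\Delta_n\sim A_n/2=n^{-3/4+o(1)}$. For a dense set of
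$P$, the choice $H_n=G_n$ gives equality in \eqref{eq:hurwitz}.
\end{corollary}

\begin{proof}
The lattice $\Gamma$ does not depend on $P$, and $\rho$ is a nonconstant rational
function of $P$. Its gradient vanishes only on a null set, so preimages of null
sets are null. Hence $\rho$ is irrational with $\nu=2$ for almost every $P$. The
image of any open set of sources contains an interval, and every interval contains
a number whose continued fraction ends in ones.
\end{proof}

The rate is nonconstant whenever the code compresses some source to fewer than
$\log_2\alpha$ bits per symbol, since it cannot do so for the uniform source.

\subsection{Two further lower bounds}
\label{sec:further}

The worst point $x$ moves with $n$. One might therefore hope for better accuracy
at a fixed standardized value, as in the table of \cite{merhav}. The barrier
persists there, because such a point drifts across the convergents of $\rho$.

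\begin{theorem}[A fixed standardized point]
\label{thm:point}
Let the code be nondegenerate and $\rho$ irrational. Fix $u\ne0$ and put
$x_n=\E\{R_n\}+u\sqrt{\Var\{R_n\}}$. If real numbers $h_n$ satisfy
$h_{n+D}-h_n=o(n^{-3/4})$, then
\[
\limsup_{n\to\infty}n^{3/4}|F_n(x_n)-h_n|\ge
\frac{\sqrt{|u|}\,\varphi(u)}{2\sqrt{\sigma\bar L}}.
\]
This applies to every sequence $h_n=c_0+c_1n^{-1/2}+O(1/n)$, and so to Edgeworth
series of any finite order.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}(c),
\[
x_n=\rho+\frac{u\sigma}{\bar L\sqrt n}-\frac{b\sigma}{\bar Ln}+O(n^{-3/2}),
\]
so $x_{n+D}-x_n=O(n^{-3/2})$. The same lemma gives
$G_{n+D}(x_{n+D})-G_n(x_n)=O(1/n)$.

Suppose $u>0$. For a convergent $a/q>\rho$ with $q$ large, let $n$ be the last
index with $x_n\ge a/q$. Then $n\to\infty$ with $q$, and $x_{n+D}<a/q\le x_n$.
Both points are within $O(n^{-3/2})$ of $a/q$, so
\[
q^{-2}>a/q-\rho\sim u/T_n.
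\]
Hence $q=O(n^{1/4})$, and $|qx-a|=O(n^{-5/4})$ at both points. In particular,
$a/q$ is admissible at both.

By \eqref{eq:N}, $0<\Xi<2n\bar L$ with probability tending to one. The expectation
in \eqref{eq:one} therefore tends to $-\frac12$ at $x_n$ and to $+\frac12$ at
$x_{n+D}$. It follows that
\[
F_n(x_n)-F_{n+D}(x_{n+D})=(1+o(1))\frac{\varphi(u)}{q\sigma\sqrt n}
\ge(1+o(1))\frac{\sqrt u\,\varphi(u)}{\sqrt{\sigma\bar L}}\,n^{-3/4}.
\]
Up to $o(n^{-3/4})$, the error at one of the two indices is at least half of this.
For $u<0$, use convergents below $\rho$ and the last index with $x_n<a/q$.
\end{proof}

Allowing a few jumps does not remove the barrier either.

\begin{proposition}[Approximations with jumps]
\label{prop:jumps}
Let the code be nondegenerate and $\rho$ irrational. There are $c>0$ and
infinitely many $n$ such that, for all integers $0\le J\le c\sqrt n$, every
function $H$ with at most $J$ discontinuities satisfies
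\[
\sup_x|F_n(x)-H(x)|\ge\frac{c\,n^{-3/4}}{\sqrt{J+1}}.
\]
\end{proposition}

\begin{proof}
Take consecutive convergents $a'/q'$ and $a/q$ with $q'\le q$ and $q$ large.
Choose $n$ with $q^2\le T_n\le2q^2$, and put $K=\lceil2\sqrt{J+1}\rceil$. For
coprime $1\le j\le i\le K$, the fractions
\[
\frac{ia+ja'}{iq+jq'}
\]
are reduced and distinct, because $|aq'-a'q|=1$. Their number is at least
$\frac12K^2(1-\sum_{p\ \mathrm{prime}}p^{-2})\ge K^2/4\ge J+1$.

Each has denominator at most $2Kq$. Each is at distance
$j/(q(iq+jq'))\le q^{-2}$ from $a/q$, and so has $|z_n|\le4$. By \eqref{eq:atom},
each has probability at least $\varphi(4)/(2Kq\sigma\sqrt n)-O(1/n)$. Since
$q\asymp n^{1/4}$, the first term dominates when $J/\sqrt n$ is small enough. The
function $H$ is continuous at one of these fractions, and its uniform error is at
least half of that atom.
\end{proof}

Thus an approximation with error $O(1/n)$, such as \eqref{eq:saw}, needs
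$\Omega(\sqrt n)$ discontinuities for infinitely many $n$ when $\rho$ is
irrational.

\subsection{Worked example and validation}

The example in \cite{merhav} has dictionary $\{00,01,1\}$ and codeword lengths
$(1,2,2)$. Its pairs are $(2,1),(2,2),(1,2)$, so $D=1$. With $p=P(0)$, the rate is
$\rho=(2-p^2)/(1+p)$.

\begin{example}[The source simulated in \cite{merhav}]
For $p=0.8$ we have $\rho=34/45$ and $(45\sigma)^2=1043.2$.
Theorem~\ref{thm:main}(a) gives
\[
\lim_{n\to\infty}\sqrt n\,\Delta_n\approx0.00618.
\]
So the expansion is not valid here in the customary sense of a remainder
$o(n^{-1/2})$, although it is asymptotically the best continuous approximation.

At $n=50$, the event $R_{50}=3/4$ consists of the phrase counts $(25,25,0)$,
$(28,18,4)$, $(31,11,8)$ and $(34,4,12)$. Their multinomial probabilities add up
to about $0.0164$. The correction in \eqref{eq:saw} has a jump of about $0.0165$ at
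this point. Every continuous approximation has uniform error above $0.008$, which
exceeds all five Edgeworth errors tabulated in \cite{merhav}.
\end{example}

\begin{example}[An extremal source]
Keep the code and choose $p\approx0.77874$ so that
\[
\rho=\frac{15+\sqrt5}{22}=[0;1,3,1,1,1,\dots].
\]
Then $\cL(\rho)=\sqrt5$ and $\sigma\bar L\approx1.3248$. Hence
$\Delta_n\asymp n^{-3/4}$ and $\limsup n^{3/4}\Delta_n\approx0.170$, with equality
in \eqref{eq:hurwitz}.
\end{example}

\section{Comparison with V2F and F2V length codes}
\label{sec:comparison}

We now treat collinear pairs, in the original coordinates and for all $n$. This
case includes V2F codes, where $\ell$ is constant, and F2V codes, where $L$ is
constant.

\begin{proposition}
\label{prop:deg}
If the points $W(y)$ are collinear, then $A_n\ge c/\sqrt n$. If also $\sigma>0$,
then $\sup_x|F_n(x)-\Phi(z_n(x))|=O(n^{-1/2})$.
\end{proposition}

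\begin{proof}
Write $W(Y_i)=w_0+K_iv$, with bounded i.i.d.\ integers $K_i$. Then $R_n$ is a
function of $\sum_iK_i$. By Chebyshev's inequality, this sum lies with probability
at least $3/4$ in a set of $O(\sqrt n)$ integers. This proves the first claim.

Let $\sigma>0$. On a fixed interval around $\rho$ we have $\sigma_x\ge\sigma/2$.
There the Berry--Esseen theorem for the summands $\ell-xL$ gives
\[
F_n(x)=\Phi(z_n(x)\sigma/\sigma_x)+O(n^{-1/2})=\Phi(z_n(x))+O(n^{-1/2}).
\]
Monotonicity extends the bound to all $x$.
\end{proof}

For these codes the normal approximation already has the best possible order. A
continuous correction can improve the order only when the pairs are not collinear
and the rate is irrational. Proposition~\ref{prop:deg} and \eqref{eq:hurwitz}
together cover every code.

\begin{corollary}
For every finite V2V code and every DMS as in Section~\ref{sec:background}, no
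sequence of continuous functions approximates $F_n$ with uniform error
$o(n^{-3/4})$.
\end{corollary}

\section{Extension to Markov sources}
\label{sec:markov}

Let the source be a first-order Markov chain, and let $S_i$ be the last symbol of
the $i$-th phrase. Given $S_{i-1}$, the pair $(Y_i,S_i)$ is independent of the
past \cite{merhav}. As in that paper, assume that the chain $\{S_i\}$ is
irreducible and aperiodic and starts in its stationary law $\pi$. Let $\bar W$ be
the stationary mean of $W(Y_1)$. For $\theta\in\mathbb C^2$ put
\[
[\Psi(\theta)]_{ss'}=\E\{e^{\theta\cdot W(Y_1)}\mathbf 1[S_1=s']\mid S_0=s\}.
\]
Near zero, $\Psi(\theta)$ has a simple dominant eigenvalue $\chi(\theta)$, which
is analytic in $\theta$. Let $\bV$ be the Hessian of $\ln\chi$ at zero, and define
$\rho$ and $\sigma$ from $\bar W$ and $\bV$ as before. The following condition
takes the place of $D=1$.
\begin{itemize}
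\item[(M)] For some state $s$ and some $k\ge1$, the values of
$(\Sigma_k,\Lambda_k)$ that occur with positive probability on the event
$S_0=S_k=s$ have differences that generate $\Z^2$.
\end{itemize}

\begin{theorem}
Under these assumptions and {\rm(M)}, $\bV$ is positive definite, and
Theorems~\ref{thm:saw}--\ref{thm:point} and Proposition~\ref{prop:jumps} hold with
$D=1$.
\end{theorem}

\begin{proof}
Those results use the law of the source only through Lemma~\ref{lem:local}. It
therefore suffices to verify conditions (H1) and (H2) of Appendix~A.

The moment generating function of $(\Sigma_n,\Lambda_n)$ is
$\pi\Psi(\theta)^n\mathbf 1$. By the spectral gap of $\Psi(0)$, near zero it
equals $\chi(\theta)^n[\beta(\theta)+O(e^{-cn})]$, with $\beta$ analytic and
$\beta(0)=1$. Also $\nabla\chi(0)=\bar W$. This gives the representation in (H1),
with $\kappa(\theta)=\ln\chi(\theta)-\theta\cdot\bar W$.

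For real $t$, the entries of $\Psi(it)^k$ are bounded in modulus by those of the
primitive stochastic matrix $\Psi(0)^k$. By (M), the inequality is strict in
position $(s,s)$ unless $t\in2\pi\Z^2$. For all other $t$, the Perron--Frobenius
theorem shows that $\Psi(it)$ has spectral radius below one. Continuity and
compactness give (H2).

For small $t$, (M) shows that the loss in position $(s,s)$ is at least $c|t|^2$.
Subtracting $c|t|^2$ from that entry of $\Psi(0)^k$ lowers its Perron root to
$1-c\pi_s|t|^2+O(|t|^4)$, and this bounds $|\chi(it)|^k$. Hence $\bV$ is positive
definite, which completes (H1).
\end{proof}

\begin{example}
Take the symmetric binary chain of \cite{merhav}, with self-transition probability
$r\in(0,1)$, and the code above. From state $1$, the phrase sequences $(1,1)$,
$(1,01)$ and $(00,1)$ return to state $1$. Their totals are $(2,4)$, $(3,4)$ and
$(3,3)$, so {\rm(M)} holds. The rate is $\rho=(3r+2)/(2r+2)$. Therefore
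$\Delta_n\asymp n^{-1/2}$ for rational $r$, $\Delta_n\asymp n^{-3/4}$ for
quadratic irrational $r$, and $\Delta_n=n^{-3/4+o(1)}$ for almost every $r$.
\end{example}

\section{Conclusion}

For a nondegenerate code whose rate is not a Liouville number, and for $n$
divisible by its lattice index, the first three moments of $R_n$ already give an
asymptotically optimal continuous approximation to the CDF. The remaining error is
set by one fraction near the rate. It is never $o(n^{-3/4})$, and it has order
$n^{-3/4}$ exactly when the rate is badly approximable. Further accuracy requires
discontinuous terms, and the sum in \eqref{eq:saw} achieves $O(1/n)$. For Liouville
rates the lower bound and the corrected formula still hold, but we do not claim
that $G_n$ is optimal.

\section*{Appendix A: Proof of the local expansion}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

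Put $M_n(\theta)=\E\{e^{\theta\cdot((\Sigma_n,\Lambda_n)-n\bar W)}\}$. We use that
$(\Sigma_n,\Lambda_n)\in\Z^2$ has mean $n\bar W$, that $\Sigma_n\ge cn$, and the
following two conditions.
\begin{itemize}
\item[(H1)] On a fixed complex neighborhood of zero and for large $n$,
$M_n=e^{n\kappa+\epsilon_n}$. The functions $\kappa$ and $\epsilon_n$ are analytic
and vanish at zero, and the $\epsilon_n$ are uniformly bounded. Moreover,
$\nabla\kappa(0)=0$, and the Hessian $\bV$ of $\kappa$ at zero is positive
definite.
\item[(H2)] For each $\eta>0$ there is $c>0$ such that $M_n(\theta)=O(e^{-cn})$
whenever $|\mathrm{Re}\,\theta|\le c$, $\mathrm{Im}\,\theta\in[-\pi,\pi]^2$ and
$|\mathrm{Im}\,\theta|\ge\eta$.
\end{itemize}
For a DMS, (H1) holds with $\epsilon_n=0$. Condition (H2) holds because the
differences of the $W(y)$ generate $\Z^2$, so that $|\E\{e^{it\cdot W}\}|<1$ for
$t\notin2\pi\Z^2$.

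Since $\nabla M_n(0)=0$, Cauchy's estimates give
$\epsilon_n(\theta)=O(|\theta|^2)$. Let $\kappa_2$ and $\kappa_3$ be the quadratic
and cubic terms of the Taylor series of $\kappa$. Define $p_n$ by
\begin{equation}
\label{eq:pdef}
\int e^{\theta\cdot(w-n\bar W)}p_n(w)\,\dif w
=e^{n\kappa_2(\theta)}\bigl(1+n\kappa_3(\theta)\bigr).
\end{equation}
Equivalently, $p_n=f_n+n\kappa_3(-\nabla)f_n$, which has the stated form.

\paragraph{Part (a).}
Let $w\in\Z^2$ and $\xi=(w-n\bar W)/\sqrt n$. Choose a real unit vector $v$ with
$v\cdot\xi=|\xi|$, and put $u=v+it$. Fourier inversion gives
\begin{align*}
\Pr\{(\Sigma_n,\Lambda_n)=w\}&=\frac{1}{4\pi^2n}
\int_{[-\pi\sqrt n,\pi\sqrt n]^2}e^{-u\cdot\xi}M_n(u/\sqrt n)\,\dif t,\\
p_n(w)&=\frac{1}{4\pi^2n}\int_{\R^2}e^{-u\cdot\xi}e^{\kappa_2(u)}
\bigl(1+\kappa_3(u)/\sqrt n\bigr)\,\dif t.
\end{align*}
Fix a small $\eta>0$. For $|t|\le\eta\sqrt n$, (H1) gives
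$M_n(u/\sqrt n)=e^{\kappa_2(u)+\omega}$, where
\[
\omega=\kappa_3(u)/\sqrt n+O(|u|^4/n),\qquad
|\omega|=O(|u|^3/\sqrt n)=O(\eta|u|^2).
\]
We have $|e^\omega-1-\omega|\le|\omega|^2e^{|\omega|}$ and
$\mathrm{Re}\,\kappa_2(u)\le O(1)-c|t|^2$. If $\eta$ is small enough, the two
integrands therefore differ by $O(n^{-1}|u|^6e^{-c|t|^2}e^{-|\xi|})$. The regions
$|t|>\eta\sqrt n$ contribute $O(e^{-cn}e^{-|\xi|})$, by (H2) and Gaussian decay.
Hence
\[
|\Pr\{(\Sigma_n,\Lambda_n)=w\}-p_n(w)|=O(n^{-2}e^{-|\xi|}).
\]
Summing over $w$ proves (a).

\paragraph{Part (c).}
Put
\[
U=\frac{\Lambda_n-\rho\Sigma_n}{\sigma\sqrt n},\quad
B=\frac{\Sigma_n-n\bar L}{\bar L\sqrt n},\quad
b=\frac{V_{12}-\rho V_{11}}{\sigma\bar L},\quad
k_x=\frac{6\kappa_3(-x,1)}{\sigma_x^3}.
\]
Both $U$ and $B$ have mean zero. By (H1), each of their joint cumulants of order
$j\ge2$ has the form $n^{1-j/2}(\mathrm{const}+O(1/n))$. All their moments are
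therefore bounded in $n$, and $\E\{U^2B\}=O(n^{-1/2})$. Up to errors $O(1/n)$,
\[
\E\{U^2\}=1,\qquad\E\{UB\}=b,\qquad\E\{U^3\}=k_\rho/\sqrt n,\qquad\E\{U^3B\}=3b.
\]
Since $\Sigma_n\ge cn$,
\[
Z:=z_n(R_n)=\frac{U}{1+B/\sqrt n}=U-\frac{UB}{\sqrt n}+O\Bigl(\frac{|U|B^2}{n}\Bigr).
\]
So, up to errors $O(1/n)$, the first three moments of $Z$ are $-b/\sqrt n$, $1$
and $(k_\rho-9b)/\sqrt n$. This gives (c), with $b'=k_\rho-6b$.

\paragraph{Part (b).}
Let $z=z_n(x)$. By (c), $\tilde z=z+b/\sqrt n+O((1+|z|)/n)$. Substitution in
\eqref{eq:G} gives, uniformly in $x$,
\begin{equation}
\label{eq:Gexp}
G_n(x)=\Phi(z)+\frac{\varphi(z)}{\sqrt n}
\Bigl[bz^2-\frac{k_\rho}{6}(z^2-1)\Bigr]+O(1/n).
\end{equation}
On the other hand, restricting \eqref{eq:pdef} to multiples of $(-x,1)$ gives the
marginal of $\lambda-xy$ under $p_n$. With $\zeta=z\sigma/\sigma_x$, we obtain
\begin{equation}
\label{eq:H}
\iint_{\lambda\le xy}p_n=\Phi(\zeta)-\frac{k_x}{6\sqrt n}(\zeta^2-1)\varphi(\zeta).
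\end{equation}
For $|x-\rho|\le1$ we have $\sigma/\sigma_x\asymp1$, and
\[
\zeta=z+bz^2/\sqrt n+O(|z|^3/n),\qquad k_x=k_\rho+O(|z|/\sqrt n).
\]
Taylor's formula then shows that \eqref{eq:H} agrees with \eqref{eq:Gexp} to within
$O(1/n)$. For $|x-\rho|>1$, both $|z|$ and $|\zeta|$ are at least $c\sqrt n$, and
$k_x$ is bounded. Both expressions are then $\mathbf 1[x>\rho]+O(1/n)$. \qed

\section*{Appendix B: Proof of the sawtooth lemma}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

Let $m_0$ be the mean of $g$. For integers $i$ and $m$ define
\[
c_i(m)=\frac{(am+i)\bmod q}{q}-\frac{q-1}{2q}.
\]
As $a$ and $q$ are coprime, $c_i$ has period $q$ and sums to zero over a period.
Writing $xm=(am+\delta m)/q$ and separating the integer part of $\delta m$, we get
the exact identity
\begin{equation}
\label{eq:split}
\psi(xm)=\frac1q\psi(\delta m)+c_{\lfloor\delta m\rfloor}(m).
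\end{equation}
If $\delta\ne0$, put $y_i=i/\delta$ for $i\in\Z$. By \eqref{eq:cake},
\begin{equation}
\label{eq:yi}
\sum_ig(y_i)\le|\delta|+1/N.
\end{equation}
If $\delta=0$, all sums over the points $y_i$ are empty.

\paragraph{The first term.}
The function $y\mapsto g(y)\psi(\delta y)$ has a jump of size $g(y_i)$ at each
$y_i$. Its total variation is at most
\[
\frac12\int|g'|+|\delta|+\sum_ig(y_i)=O(1/N+|\delta|).
\]
Its sum over the integers differs from its integral by at most this amount. The
first term of \eqref{eq:split} thus produces the main term of the lemma.

\paragraph{The second term.}
Put $i_0=\lfloor\delta m_0\rfloor$ and
\[
e_i(m)=c_i(m)-c_{i-1}(m)=\frac1q-\mathbf 1[\,q\mid am+i\,].
\]
The sum of $e_i$ over any block of consecutive integers has modulus at most one.
By telescoping,
\[
c_{\lfloor\delta m\rfloor}(m)=c_{i_0}(m)
+\sum_{i>i_0}e_i(m)\mathbf 1[\delta m\ge i]
-\sum_{i\le i_0}e_i(m)\mathbf 1[\delta m<i].
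\]
If $\delta=0$, all the indicators vanish. Otherwise each of them restricts $m$ to
a half-line that has endpoint $y_i$ and does not contain $m_0$. On this half-line
$g$ decreases away from $y_i$. By Abel summation, the sum of $g(m)e_i(m)$ over it
has modulus at most $g(y_i)$. By \eqref{eq:yi}, these terms contribute at most
$|\delta|+1/N$ in total.

It remains to treat $c_{i_0}$. For $q\le N$ and each residue $r$, Poisson
summation gives
\[
\sum_{m\equiv r\ (\mathrm{mod}\ q)}g(m)
=\frac1q\Bigl(1+O\bigl(e^{-2\pi^2N^2/q^2}\bigr)\Bigr).
\]
Since $|c_{i_0}|\le\frac12$ and $c_{i_0}$ sums to zero over a period,
$\sum_mg(m)c_{i_0}(m)=O(e^{-2\pi^2N^2/q^2})$. Adding the three estimates proves
Lemma~\ref{lem:one}. \qed

\end{document}
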